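# Regret Ratio Minimization for Multi-Objective Max-Cut with Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization asks for $k$ solutions that include a nearly optimal one for every non-negative weighting of $d$ objectives. For submodular objectives with an $\alpha$-approximation algorithm, the best known guarantee for fixed $d$ is $1-\alpha+O(k^{-2/(d-1)})$, whose exponent is that of approximating a convex body by a polytope. We determine the best polynomial-time guarantee for multi-objective weighted Max-Cut, and show that its exponent is twice as large. With $\alpha\approx0.87856$ the Goemans–Williamson constant, we give an algorithm RRMA with regret ratio $1-\alpha+O(k^{-4/(d-1)})$, and prove a matching lower bound under the Unique Games Conjecture. Both bounds hold for all $d\ge2$ and $k\ge1$, with absolute constants. RRMA rounds averages of the semidefinite solutions of different weighted sums. We also prove, unconditionally, that selecting among the Goemans–Williamson cuts of individual weighted sums, as previous algorithms do, cannot improve on the exponent $2/(d-1)$. That approach thus needs quadratically more solutions to guarantee the same regret ratio.

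## Introduction

Many subset selection tasks have several submodular objectives $f_1,\dots,f_d$, whose relative importance is unknown when the solutions are computed. A standard non-monotone example is multi-objective weighted Max-Cut (Angel, Bampis, and Gourvès 2006), where every edge of a graph carries $d$ weights and $f_i$ is the $i$-th weight of a cut. It is also used as a test problem for multi-objective optimizers (Feng and Qian 2021; Huang et al. 2026).

Since the Pareto set may be too large to list, Soma and Yoshida (2017) adopted the regret ratio of Nanongkai et al. (2010) to measure how well a small set represents it. With $f^{\boldsymbol w}=\sum_i w_if_i$ and feasible set $\mathcal C$, the problem is

$$\arg\min_{S\subseteq\mathcal C,\ |S|\le k}\ \sup_{\boldsymbol w\in\mathbb R_+^d}\left(1-\frac{\max_{X\in S}f^{\boldsymbol w}(X)}{\max_{X\in\mathcal C}f^{\boldsymbol w}(X)}\right).\tag{1}$$

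This differs from simultaneous Max-Cut (Bhangale et al. 2018; Bhangale and Khot 2020), where a single cut has to approach a given vector of targets.

The known algorithms for Eq. (1) run an $\alpha$-approximation algorithm on weighted sums and keep some of its outputs. POLYTOPE (Soma and Yoshida 2017) has regret ratio $1-\alpha+O(1/k)$ for $d=2$. Feng and Qian (2021) gave the bound $1-\alpha+O(\sqrt{d-1}\,(\frac d{k-d})^{1/(d-1)})$ for their algorithm RRMS and general $d$. They applied it to Max-Cut through the algorithm of Goemans and Williamson (1995), and suggested studying algorithms that do not reduce the problem to weighted sums. Wang, Zheng, and Meng (2023) improved the bound to $1-\alpha+O((k-d)^{-2/(d-1)})$ for fixed $d$ with HS-RRM.

The last bound appears hard to improve, because each of its terms is necessary on its own. A regret ratio of $\Omega(k^{-2/(d-1)})$ is unavoidable in general, even with unlimited time (Soma and Yoshida 2017; Xie et al. 2018). For Max-Cut, beating the Goemans–Williamson constant is NP-hard under the Unique Games Conjecture (Khot et al. 2007; Mossel, O'Donnell, and Oleszkiewicz 2010), and a recent preprint removes the conjecture from this statement (OpenAI 2026). However, these results do not say that the two losses must add up.

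In this paper, we show that for Max-Cut they do not, and we determine how they combine. The best regret ratio that $k$ cuts can guarantee in polynomial time is

$$1-\alpha+\Theta\big(k^{-4/(d-1)}\big),\tag{2}$$

where the hidden constants depend on neither $k$ nor $d$. The upper bound is attained by a new algorithm RRMA (Theorem 1). The lower bound assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2). We further prove that running the Goemans–Williamson algorithm on weighted sums leaves an excess of $\Omega(k^{-2/(d-1)})$ in the worst case, however the weights and the final $k$ cuts are chosen (Theorem 3).

The exponent in Eq. (2) has a simple explanation. Hyperplane rounding loses the full factor $\alpha$ only on edges whose relaxed value is $0$ or one critical number $t^*$. If the relaxed solutions trace a Pareto front of size $r$ by moving away from these two values, rounding gains about $r^2$. Representing that front by $k$ points costs about $rk^{-2/(d-1)}$, so the net loss is at most of order $k^{-4/(d-1)}$. The front may instead arise from edges that jump between $0$ and $t^*$. In that case the individual solutions gain nothing, but the average of two of them does.

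## Preliminaries

Let $G=(V,E)$ be a graph with $n$ vertices and edge weights $c_1,\dots,c_d:E\to\mathbb Q_+$, where $d\ge2$. For a cut $X\subseteq V$, let $f_i(X)$ be the total $c_i$-weight of the edges between $X$ and $V\setminus X$. Write $\boldsymbol f=(f_1,\dots,f_d)$, $f^{\boldsymbol w}=\boldsymbol w\cdot\boldsymbol f$ and $\mathrm{OPT}(\boldsymbol w)=\max_Xf^{\boldsymbol w}(X)$. Vector inequalities are coordinatewise, and $\boldsymbol 1$ is the all-ones vector.

**Definition 1** (Regret Ratio Minimization for Max-Cut)**.** *Given $G$, $c_1,\dots,c_d$ and $k$, find a set $S$ of at most $k$ cuts minimizing*

$$\mathrm{rr}(S)=\sup_{\boldsymbol w\in\mathbb R_+^d:\ \mathrm{OPT}(\boldsymbol w)>0}\left(1-\frac{\max_{X\in S}f^{\boldsymbol w}(X)}{\mathrm{OPT}(\boldsymbol w)}\right).$$

The family $\{f^{\boldsymbol w}\}$ is unchanged if we rescale an objective, or replace a zero objective by a copy of a non-zero one. For the algorithm we thus assume $\sum_ec_i(e)=1$ for all $i$. Then $0\le f_i\le1$, and a uniformly random cut shows that $\mathrm{OPT}(\boldsymbol w)\ge\|\boldsymbol w\|_1/2$.

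The semidefinite relaxation assigns a unit vector $\phi(u)$ to every vertex $u$, and gives the edge $e=\{u,u'\}$ the value $y_e=(1-\phi(u)\cdot\phi(u'))/2$. Let $\mathcal Y\subseteq[0,1]^E$ be the set of all such vectors $y$. It contains the incidence vectors of all cuts. It is convex, being a linear image of the positive semidefinite matrices with unit diagonal, and we store each $y$ together with such a matrix.

Rounding $y$ by a random hyperplane cuts $e$ with probability $h(y_e)$, where $h(t)=\arccos(1-2t)/\pi$ (Goemans and Williamson 1995). From now on,

$$\alpha=\min_{0<t\le1}h(t)/t\in(0.878,\,0.879),$$

and $t^*\in(0.844,\,0.845)$ is the minimizer. The relaxed objective vector $\boldsymbol p(y)$ and the expected rounded objective vector $\boldsymbol q(y)$ are given by

$$p_i(y)=\sum_ec_i(e)\,y_e,\qquad q_i(y)=\sum_ec_i(e)\,h(y_e).$$

We split each $t\in[0,1]$ into a tight value and a deviation:

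$$t=t^*\beta(t)+\xi(t),\qquad \beta(t)=\begin{cases}0&t\le1/2,\\1&t>1/2.\end{cases}\tag{3}$$

Then $|\xi(t)|\le1/2$. The mean deviation of $y$ in objective $i$ is $\bar\xi_i(y)=\sum_ec_i(e)\,\xi(y_e)$.

## The RRMA Algorithm

This section presents RRMA, for Regret Ratio Minimization by Averaging relaxed solutions. It uses the absolute constants

$$\kappa=1/750,\qquad C_0=10^5,\qquad C_1=36e^6C_0,$$

and the parameters $L=\lfloor k^{1/(d-1)}/C_1\rfloor$ and $\varepsilon=L^{-4}$. If $L=0$, it returns an arbitrary cut.

As shown in Algorithm 1, RRMA first solves the relaxation for every weight vector in

$$W=\big\{\boldsymbol w\in\{\varepsilon,2\varepsilon,3\varepsilon,\dots\}^d:\ \|\boldsymbol w\|_1\le3d,\ \text{some }w_j\text{ is an integer}\big\}.$$

It then divides $W$ into groups. Within a group, it rounds the average of every pair of relaxed solutions. A linear program finds one mixture of the resulting cuts that serves the whole group, and Carathéodory's theorem reduces this mixture to $d+1$ cuts.

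---

**Algorithm 1** RRMA Algorithm

**Input**: graph $G$; normalized weights $c_1,\dots,c_d$; integer $k$
**Output**: a set of at most $k$ cuts
**Process**:

1. For each $\boldsymbol w\in W$, compute $y^{\boldsymbol w}\in\mathcal Y$ with $\boldsymbol w\cdot\boldsymbol p(y^{\boldsymbol w})\ge\max_{y\in\mathcal Y}\boldsymbol w\cdot\boldsymbol p(y)-d\varepsilon$.
2. Label each $\boldsymbol w\in W$ by the first index $j$ such that $w_j$ is an integer, the value $w_j$, and the cells $\mathrm{Cell}(w_i,\bar\xi_i(y^{\boldsymbol w}))$ for all $i\ne j$.
3. Let $S=\emptyset$ and $T=\lceil\varepsilon^{-2}\ln(10d|W|^2)\rceil$.
4. For each group $Z$, consisting of all vectors with a given label:
   - (a) for all $\boldsymbol w,\boldsymbol w'\in Z$, possibly equal, draw $T$ independent hyperplane cuts from $(y^{\boldsymbol w}+y^{\boldsymbol w'})/2$;
   - (b) in the convex hull of the objective vectors of these cuts, find $\boldsymbol z$ maximizing $\min_{\boldsymbol w\in Z}\big(\boldsymbol w\cdot\boldsymbol z-\alpha\,\boldsymbol w\cdot\boldsymbol p(y^{\boldsymbol w})\big)$;
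   - (c) write $\boldsymbol z$ as a convex combination of at most $d+1$ of these vectors, and add the corresponding cuts to $S$.
5. Return $S$.

---

The cells are defined by Algorithm 2. Its first step is a geometric grid on the weights, as used for convex Pareto sets (Diakonikolas and Yannakakis 2008). Its third step discretizes the *sum* of a rescaled weight and a rescaled deviation. This idea comes from the polytope approximations of Dudley (1974) and Bronshteyn and Ivanov (1975), which discretize the sum of a boundary point and its normal. Here it is applied to the deviation only, at a resolution matched to the gain from rounding.

---

**Algorithm 2** Cell Procedure

**Input**: numbers $w\ge\varepsilon$ and $x\in[-1/2,1/2]$
**Output**: $\mathrm{Cell}(w,x)$
**Process**:

1. Let $v$ be the largest number in $\{\varepsilon(1+\kappa)^\ell:\ell=0,1,\dots\}$ with $v\le w$.
2. Let $r$ be the smallest number in $\{2^s\sqrt{\varepsilon/v}:s=0,1,\dots\}$ with $r\ge|x|$.
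3. Let $m=\big\lfloor\big(\frac{w-v}{\kappa v}+\frac xr+1\big)/\sqrt r\big\rfloor$.
4. Return $(v,r,m)$.

---

As is customary, we describe hyperplane rounding and computations involving $\alpha$ and $t^*$ in real arithmetic. Finite precision adds only $O(\varepsilon)$ to the regret ratio.

## Theoretical Analysis

We now prove the upper bound in Eq. (2).

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $k\ge1$, RRMA runs in time polynomial in the input size and $k$, and returns a set $S$ of at most $k$ cuts which, with probability at least $0.9$, satisfies*

$$\mathrm{rr}(S)\le1-\alpha+C\,k^{-4/(d-1)}.$$

For $d=2$, the excess over $1-\alpha$ is $O(1/k^4)$, compared with $O(1/k)$ for POLYTOPE and RRMS, and $O(1/k^2)$ for HS-RRM.

The proof uses three lemmas. The first measures the gain from rounding two values and their average.

**Lemma 1.** *For all $t,t'\in[0,1]$,*

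$$\frac{h(t)+h(t')+h(\frac{t+t'}2)}3\ \ge\ \alpha\,\frac{t+t'}2+\kappa\Big(\xi(t)^2+\xi(t')^2+|\beta(t)-\beta(t')|\Big).$$

*Proof.* Let $g(t)=h(t)-\alpha t$. Then $g\ge0$, $g(t^*)=g'(t^*)=0$, and

$$g''(t)=h''(t)=\frac{2t-1}{2\pi\,(t(1-t))^{3/2}}.\tag{4}$$

On $[0,1/2]$, the function $h$ is concave with $h(0)=0$ and $h(1/2)=1/2$. Hence $g(t)\ge(1-\alpha)t\ge0.12t\ge0.24t^2$ there.

On $[1/2,1)$, the function $g''$ is increasing, and so is

$$\frac{g(t)}{(t-t^*)^2}=\int_0^1(1-s)\,g''\big(t^*+s(t-t^*)\big)\,ds.$$

Its value at $t=1/2$ exceeds $0.0605/0.345^2>1/2$. Hence $g(t)\ge(t-t^*)^2/2$ on $[1/2,1]$.

It follows that $g(t)\ge0.24\,\xi(t)^2$ on $[0,1]$. If $\beta(t)\ne\beta(t')$, then $(t+t')/2\in[1/4,3/4]$, where the same two estimates give $g\ge\min\{0.03,\ 0.094^2/2\}>1/250$. Adding the bounds for $g(t)$, $g(t')$ and $g(\frac{t+t'}2)$, and dividing by $3$, proves the lemma. □

The second lemma shows that the cells are both fine enough and few enough.

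**Lemma 2.** *If $(w,x)$ and $(w',x')$ have the same cell $(v,r,m)$, then*

$$|w-w'|\le\kappa v,\qquad (w-w')(x-x')\le\kappa v\,(x^2+x'^2)+\varepsilon.\tag{5}$$

*Moreover, the sum of $e^{-v}$ over all possible cells $(v,r,m)$ is at most $C_0L$.*

*Proof.* The first inequality holds because $w,w'\in[v,(1+\kappa)v)$. Let $A=(w-w')/(\kappa v)$ and $B=(x-x')/r$. The two points have the same $m$, so $|A+B|\le\sqrt r$. Therefore

$$(w-w')(x-x')=\kappa vr\,AB\le\kappa vr\,(A+B)^2/4\le\kappa vr^2/4.$$

If $r=\sqrt{\varepsilon/v}$, the right side is at most $\varepsilon$. Otherwise the minimality of $r$ gives $|x|>r/2$, and the right side is at most $\kappa vx^2$. This proves Eq. (5).

In both cases $r\le1$. The expression divided by $\sqrt r$ in step 3 lies in $[0,3)$. Thus, for given $v$ and $r$, there are at most $3/\sqrt r+1\le4/\sqrt r$ values of $m$. The number of cells with a given $v$ is then at most

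$$\sum_{s\ge0}4\cdot2^{-s/2}(v/\varepsilon)^{1/4}\le14Lv^{1/4}.$$

Finally, $v^{1/4}e^{-v}\le\min\{v^{1/4},v^{-1/4}\}$, and $v$ runs over a geometric progression with ratio $1+\kappa$. Summing separately over $v\le1$ and $v>1$ gives at most $28L/(1-(1+\kappa)^{-1/4})\le C_0L$. □

The third lemma shows that one mixture serves an entire group. The use of mixtures and the minimax theorem is standard in robust optimization (e.g., Chen et al. 2017). What is specific here is that the gain in Lemma 1 pays for the variation of the weights.

**Lemma 3.** *For every group $Z$, there is a convex combination $\boldsymbol z$ of the vectors $\boldsymbol q((y^{\boldsymbol w}+y^{\boldsymbol w'})/2)$, $\boldsymbol w,\boldsymbol w'\in Z$, such that*

$$\forall\boldsymbol w\in Z:\quad\boldsymbol w\cdot\boldsymbol z\ge\alpha\,\boldsymbol w\cdot\boldsymbol p(y^{\boldsymbol w})-d\varepsilon.$$

*Proof.* By the minimax theorem for finite games, it suffices to find, for every distribution $\nu$ on $Z$, such a convex combination with

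$$\mathbb E[\boldsymbol w]\cdot\boldsymbol z\ge\alpha\,\mathbb E[\boldsymbol w\cdot\boldsymbol p(y^{\boldsymbol w})]-d\varepsilon,\qquad\boldsymbol w\sim\nu.\tag{6}$$

Draw $\boldsymbol w,\boldsymbol w'$ independently from $\nu$. Write $y=y^{\boldsymbol w}$, $p_i=p_i(y)$ and $x_i=\bar\xi_i(y)$, and define $y',p_i',x_i'$ from $\boldsymbol w'$ in the same way. Let

$$\boldsymbol z=\frac13\,\mathbb E\Big[\boldsymbol q(y)+\boldsymbol q(y')+\boldsymbol q\Big(\frac{y+y'}2\Big)\Big].$$

This is a convex combination of the required form, since equal pairs are allowed. Define

$$B_i=\sum_ec_i(e)\,|\beta(y_e)-\beta(y_e')|,\qquad\Gamma_i=\mathbb E\big[x_i^2+x_i'^2+B_i\big].$$

As $c_i$ sums to one, Jensen's inequality gives $\sum_ec_i(e)\xi(y_e)^2\ge x_i^2$, and likewise for $y'$. Applying Lemma 1 to each edge, we get

$$z_i\ge\alpha\,\mathbb E[p_i]+\kappa\Gamma_i.\tag{7}$$

Let $j$ be the index in the label of $Z$, and consider $i\ne j$. The points $(w_i,x_i)$ and $(w_i',x_i')$ lie in one cell, which is fixed by the label. Its first entry $v_i$ satisfies $v_i\le\mathbb E[w_i]$. By Eq. (3), $p_i-p_i'$ differs from $x_i-x_i'$ by at most $B_i$. Hence Eq. (5) yields

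$$(w_i-w_i')(p_i-p_i')\le\kappa v_i\,(x_i^2+x_i'^2+B_i)+\varepsilon.$$

Taking expectations gives

$$\mathbb E[w_ip_i]-\mathbb E[w_i]\,\mathbb E[p_i]=\tfrac12\,\mathbb E\big[(w_i-w_i')(p_i-p_i')\big]\le\kappa\,\mathbb E[w_i]\,\Gamma_i+\varepsilon.\tag{8}$$

Eq. (8) also holds for $i=j$, because $w_j$ is constant on $Z$. By Eqs. (7) and (8) and $\alpha\le1$,

$$\alpha\,\mathbb E[w_ip_i]\le\mathbb E[w_i]\big(\alpha\,\mathbb E[p_i]+\kappa\Gamma_i\big)+\varepsilon\le\mathbb E[w_i]\,z_i+\varepsilon.$$

Summing over $i$ gives Eq. (6). □

The rest of the argument is as follows. Lemma 2 bounds the number of groups, and thus the number of cuts. Lemma 3 gives the guarantee on $W$, and every weight vector is close to a vector of $W$ after scaling.

*Proof of Theorem 1.* Let $C=12(2C_1)^4$. If $L=0$, then $Ck^{-4/(d-1)}>1$ and the claim is trivial. Assume $L\ge1$.

*Number of cuts.* A label has $d$ choices for $j$ and at most $3d$ choices for $w_j$. Its cells satisfy $\sum_{i\ne j}v_i\le3d$, that is, $1\le e^{3d}\prod_{i\ne j}e^{-v_i}$. By Lemma 2, there are at most $3d^2e^{3d}(C_0L)^{d-1}$ groups. For $d\ge2$ we have $3(d+1)\le9^{d-1}$, $d^2\le4^{d-1}$ and $3d\le6(d-1)$. Thus

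$$|S|\le3(d+1)d^2e^{3d}(C_0L)^{d-1}\le(C_1L)^{d-1}\le k.$$

*Running time.* We have $1/\varepsilon\le k^4$ and

$$|W|\le\binom{3dL^4}{d}\le(3eL^4)^{2(d-1)}\le k^8.$$

The algorithm therefore draws polynomially many cuts, and solves polynomially many semidefinite and linear programs of polynomial size.

*Regret ratio.* Apply Hoeffding's inequality, with a union bound over at most $|W|^2$ pairs and $d$ objectives. With probability at least $0.9$, for every point $y$ rounded in step 4(a), the mean objective vector of its $T$ cuts is at least $\boldsymbol q(y)-\varepsilon\boldsymbol1$. Assume that this happens.

Replacing each $\boldsymbol q(y)$ in Lemma 3 by this mean lowers $\boldsymbol w\cdot\boldsymbol z$ by at most $\varepsilon\|\boldsymbol w\|_1\le3d\varepsilon$. So the optimum in step 4(b) is at least $-4d\varepsilon$. Since the optimal $\boldsymbol z$ is a mixture of objective vectors of cuts in $S$, every $\boldsymbol w\in W$ satisfies

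$$\max_{X\in S}f^{\boldsymbol w}(X)\ge\alpha\,\boldsymbol w\cdot\boldsymbol p(y^{\boldsymbol w})-4d\varepsilon\ge\alpha\,\mathrm{OPT}(\boldsymbol w)-5d\varepsilon.\tag{9}$$

Now let $\boldsymbol u\in\mathbb R_+^d$ be non-zero. Scaling $\boldsymbol u$ does not affect its regret ratio. First scale it to have sum $d$, so that its largest coordinate is at least $1$. Then scale it by a factor in $[1,2)$ to make that coordinate an integer. Rounding each coordinate up to a positive multiple of $\varepsilon$ gives $\boldsymbol w\in W$ with $\boldsymbol u\le\boldsymbol w\le\boldsymbol u+\varepsilon\boldsymbol1$. By Eq. (9) and $0\le f_i\le1$,

$$\max_{X\in S}f^{\boldsymbol u}(X)\ge\alpha\,\mathrm{OPT}(\boldsymbol u)-6d\varepsilon.$$

As $\mathrm{OPT}(\boldsymbol u)\ge d/2$, we obtain $\mathrm{rr}(S)\le1-\alpha+12L^{-4}$. The theorem follows from $L\ge k^{1/(d-1)}/(2C_1)$. □

## Lower Bounds

In this section, we show that Theorem 1 is optimal, and that the weighted-sum approach cannot attain it. Throughout, $d\ge2$ and $k\ge1$ are fixed, and

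$$M=k+1,\qquad\sigma=k^{-1/(d-1)}/9,\qquad\rho_0=2t^*-1\in(0.688,\,0.69).$$

We write $[m]=\{1,\dots,m\}$. We specify each $c_i$ as the distribution of a random edge, so that $f_i(X)$ is the probability that this edge is cut. Loops contribute nothing to cuts or to the relaxation, and can be deleted.

Both bounds use the following set of $M$ trade-offs, which $k$ points cannot represent.

**Lemma 4.** *There are probability vectors $\boldsymbol w_1,\dots,\boldsymbol w_M\in\mathbb R_+^d$ and points $\boldsymbol u_1,\dots,\boldsymbol u_M\in[-3/2,1]^d$ such that:*

*(a) $\boldsymbol w_\theta\cdot(\boldsymbol u_\theta-\boldsymbol u_{\theta'})\ge\sigma^2/2$ whenever $\theta\ne\theta'$;*

*(b) for each $\bar{\boldsymbol u}\in\mathrm{conv}\{\boldsymbol u_1,\dots,\boldsymbol u_M\}$, at most one $\theta$ satisfies $\boldsymbol w_\theta\cdot(\boldsymbol u_\theta-\bar{\boldsymbol u})<\sigma^2/8$.*

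*Proof.* Let $m=d-1$, and let $Q$ be the orthogonal projection of $[0,1]^m\times\{0\}$ onto the hyperplane $\boldsymbol1^\perp$. Then $Q\subseteq[-1,1]^d$, and its $m$-dimensional volume is $d^{-1/2}\ge2^{-m/2}$. An $m$-dimensional ball of radius $\sigma\sqrt d$ has volume at most $(2\pi e\sigma^2d/m)^{m/2}\le(6\sigma)^m$. Since $k(6\sigma)^m=(2/3)^m<2^{-m/2}$, no $k$ such balls cover $Q$. We can therefore pick $\boldsymbol s_1,\dots,\boldsymbol s_M\in Q$ greedily, with pairwise distances at least $\sigma\sqrt d$. Let

$$\boldsymbol w_\theta=\frac{\boldsymbol1+\boldsymbol s_\theta}d,\qquad\boldsymbol u_\theta=\boldsymbol s_\theta-\frac{\|\boldsymbol s_\theta\|_2^2}{2d}\,\boldsymbol1.$$

Expanding gives $\boldsymbol w_\theta\cdot(\boldsymbol u_\theta-\boldsymbol u_{\theta'})=\|\boldsymbol s_\theta-\boldsymbol s_{\theta'}\|_2^2/(2d)$, which proves (a).

For (b), let $\bar{\boldsymbol s}$ be the convex combination of the $\boldsymbol s_\theta$ with the same coefficients as $\bar{\boldsymbol u}$. By Jensen's inequality, $\boldsymbol w_\theta\cdot(\boldsymbol u_\theta-\bar{\boldsymbol u})\ge\|\boldsymbol s_\theta-\bar{\boldsymbol s}\|_2^2/(2d)$. At most one $\boldsymbol s_\theta$ is at distance less than $\sigma\sqrt d/2$ from $\bar{\boldsymbol s}$. □

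### Polynomial-time Algorithms

**Theorem 2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for all $d\ge2$ and $k\ge1$, no randomized polynomial-time algorithm finds on every instance, with probability at least $2/3$, a set $S$ of at most $k$ cuts with*

$$\mathrm{rr}(S)\le1-\alpha+c\,k^{-4/(d-1)}.$$

We use the conjecture (Khot 2002) in the form employed by Khot et al. (2007). A unique game consists of a bipartite graph with sides $A$ and $B$, regular on the side $A$, and a permutation $\pi_{ab}$ of $[R]$ for every edge $ab$. A labeling $\ell:A\cup B\to[R]$ satisfies $ab$ if $\ell(a)=\pi_{ab}(\ell(b))$. The conjecture states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish the following cases: some labeling satisfies at least a $1-\gamma$ fraction of the edges, or every labeling satisfies at most a $\gamma$ fraction.

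For $F:\{\pm1\}^m\to[-1,1]$ with Fourier coefficients $\hat F(J)$, let

$$\mathrm{Inf}_j^{\le D}(F)=\sum_{J\ni j,\ |J|\le D}\hat F(J)^2.$$

These influences are convex in $F$, are each at most $1$, and sum to at most $D$.

The Majority Is Stablest theorem (Mossel, O'Donnell, and Oleszkiewicz 2010) states that, for $\rho\in[0,1)$ and $\eta>0$, there are $\tau\in(0,1]$ and $D\ge1$, independent of $m$, with the following property. If $\mathbb E[F]=0$ and $\mathrm{Inf}_j^{\le D}(F)\le\tau$ for all $j$, then

$$\sum_J\hat F(J)^2\rho^{|J|}\le\frac2\pi\arcsin\rho+\eta.\tag{10}$$

One choice of $\tau$ and $D$ works for all $\rho\in[0,0.8]$. To see this, apply the theorem with $\eta/2$ on a fine finite grid, and use that the left side is non-decreasing in $\rho$.

The next lemma modifies the reduction of Khot et al. (2007). Every label gets $M$ copies, and the noise rate depends on both the copy and the objective. Its key feature is that one point $\bar{\boldsymbol p}$ bounds all $d$ objectives of a cut, with only a second-order error.

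**Lemma 5.** *Fix $0<\delta\le1/20$ and $\boldsymbol p_1,\dots,\boldsymbol p_M\in[t^*-\delta,t^*+\delta]^d$. Under the Unique Games Conjecture, it is NP-hard to distinguish the following two kinds of $d$-objective Max-Cut instances.*

*(Yes) For every $\theta\in[M]$, some cut $X$ has $\boldsymbol f(X)\ge\boldsymbol p_\theta-\delta^2\boldsymbol1$.*

*(No) For every cut $X$, some $\bar{\boldsymbol p}\in\mathrm{conv}\{\boldsymbol p_1,\dots,\boldsymbol p_M\}$ has $\boldsymbol f(X)\le\alpha\bar{\boldsymbol p}+20\delta^2\boldsymbol1$.*

*Proof.* We prove both bounds with $\delta^2/2$ to spare, so we may assume that the $\boldsymbol p_\theta$ are rational. Take $\tau$ and $D$ from Eq. (10) with $\eta=\delta^2$, and start from a unique game with $\gamma=\delta^2\tau^2/(4D)$.

The vertex set is $B\times\{\pm1\}^{[R]\times[M]}$, which has polynomial size. For a permutation $\pi$ of $[R]$, let $(x\circ\pi)_{j,\theta}=x_{\pi(j),\theta}$. The random edge of objective $i$ is generated as follows.

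1. Pick $a\in A$ uniformly, and two independent uniform neighbors $b,b'$ of $a$.
2. Pick $x$ uniformly, and obtain $x'$ by flipping each coordinate $(j,\theta)$ independently with probability $p_{\theta,i}$.
3. Join $(b,x\circ\pi_{ab})$ to $(b',x'\circ\pi_{ab'})$.

*Completeness.* Let $\ell$ satisfy at least a $1-\gamma$ fraction of the edges, and take $X=\{(b,x):x_{\ell(b),\theta}=1\}$. With probability at least $1-2\gamma$, both $ab$ and $ab'$ are satisfied. In that case the edge is cut exactly when coordinate $(\ell(a),\theta)$ is flipped. Hence $f_i(X)\ge p_{\theta,i}-2\gamma\ge p_{\theta,i}-\delta^2/2$.

*Soundness.* Suppose that every labeling satisfies at most a $\gamma$ fraction of the edges. Describe a cut $X$ by functions $F_b:\{\pm1\}^{[R]\times[M]}\to\{\pm1\}$. Let $G_a(x)=\mathbb E_b[F_b(x\circ\pi_{ab})]$, where $b$ is a uniform neighbor of $a$. Put

$$\mu(J)=\mathbb E_a[\hat G_a(J)^2],\qquad\Phi(\rho)=\sum_{|J|\text{ odd}}\mu(J)\rho^{|J|},\qquad\boldsymbol\rho_\theta=2\boldsymbol p_\theta-\boldsymbol1\in[0,0.8]^d.$$

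Then $\sum_J\mu(J)\le1$. Expanding in the Fourier basis and dropping the even sets, we get

$$2f_i(X)-1=-\sum_J\mu(J)\prod_{(j,\theta)\in J}(-\rho_{\theta,i})\le\sum_{|J|\text{ odd}}\mu(J)\prod_{(j,\theta)\in J}\rho_{\theta,i}.\tag{11}$$

We first bound $\Phi$ by the usual decoding argument. Call $a$ *bad* if $\mathrm{Inf}^{\le D}_{(j,\theta)}(G_a)>\tau$ for some $(j,\theta)$, and give it such a label $j$. By convexity, at least a $\tau/2$ fraction of its neighbors $b$ have $\mathrm{Inf}^{\le D}_{(\pi_{ab}^{-1}(j),\theta)}(F_b)\ge\tau/2$. Each $F_b$ has at most $2D/\tau$ coordinates with such an influence. Label $b$ by the first component of a random one of them, and label all remaining vertices arbitrarily.

In expectation, this labeling satisfies at least a $\tau^2/(4D)$ fraction of the edges at each bad vertex. So the fraction of bad vertices is at most $4D\gamma/\tau^2=\delta^2$. For every other $a$, Eq. (10) applies to the odd part $(G_a(x)-G_a(-x))/2$. Therefore

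$$\Phi(\rho)\le\frac2\pi\arcsin\rho+2\delta^2\qquad\text{for all }\rho\in[0,0.8].\tag{12}$$

Next we replace the $M$ noise rates in Eq. (11) by a single one. For odd $|J|=m$, let $\boldsymbol\rho_J=\frac1m\sum_{(j,\theta)\in J}\boldsymbol\rho_\theta$. Each coordinate of $\boldsymbol\rho_J$ is within $2\delta$ of $\rho_0$. On $[0,0.8]$, the second derivative of $\rho^m$ is at most $m(m-1)0.8^{m-2}$, which is largest for $m\in\{9,10\}$ and is less than $16$. The AM–GM inequality and Taylor's theorem give

$$\prod_{(j,\theta)\in J}\rho_{\theta,i}\le\rho_{J,i}^m\le\rho_0^m+m\rho_0^{m-1}(\rho_{J,i}-\rho_0)+32\delta^2.$$

Let $\bar{\boldsymbol\rho}$ be the average of the $\boldsymbol\rho_J$ with weights proportional to $\mu(J)|J|\rho_0^{|J|-1}$. These numbers sum to $\Phi'(\rho_0)$ and do not depend on $i$. If they all vanish, take $\bar{\boldsymbol\rho}=\boldsymbol\rho_1$. By Eq. (11) and the convexity of $\Phi$ on $[0,1]$,

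$$2f_i(X)-1\le\Phi(\rho_0)+\Phi'(\rho_0)(\bar\rho_i-\rho_0)+32\delta^2\le\Phi(\bar\rho_i)+32\delta^2.$$

The point $\bar{\boldsymbol p}=(\boldsymbol1+\bar{\boldsymbol\rho})/2$ lies in the convex hull of the $\boldsymbol p_\theta$. Since $h(\frac{1+\rho}2)=\frac12+\frac1\pi\arcsin\rho$, Eq. (12) yields $f_i(X)\le h(\bar p_i)+17\delta^2$.

Finally, Eq. (4) gives $h''\le h''(0.9)<5$ on $[t^*-\delta,t^*+\delta]$. As $h(t)-\alpha t$ and its derivative vanish at $t^*$, we have $h(\bar p_i)\le\alpha\bar p_i+2.5\delta^2$. Hence $f_i(X)\le\alpha\bar p_i+19.5\delta^2$ for all $i$. □

*Proof of Theorem 2.* Take the vectors of Lemma 4, and apply Lemma 5 with

$$\delta=\sigma^2/500,\qquad\boldsymbol p_\theta=t^*\boldsymbol1+\tfrac\delta2\,\boldsymbol u_\theta.$$

Suppose that an algorithm achieves $\mathrm{rr}(S)\le1-\alpha+\delta^2$. On a Yes instance, with probability at least $2/3$, every $\theta$ satisfies

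$$\max_{X\in S}f^{\boldsymbol w_\theta}(X)\ge(\alpha-\delta^2)(\boldsymbol w_\theta\cdot\boldsymbol p_\theta-\delta^2)\ge\alpha\,\boldsymbol w_\theta\cdot\boldsymbol p_\theta-2\delta^2.\tag{13}$$

On a No instance, each cut in $S$ has a point $\bar{\boldsymbol p}=t^*\boldsymbol1+\frac\delta2\bar{\boldsymbol u}$ as in Lemma 5. Since $|S|<M$, Lemma 4(b) gives an index $\theta$ such that $\boldsymbol w_\theta\cdot(\boldsymbol u_\theta-\bar{\boldsymbol u})\ge\sigma^2/8$ for all these points. For this $\theta$,

$$\max_{X\in S}f^{\boldsymbol w_\theta}(X)\le\alpha\,\boldsymbol w_\theta\cdot\boldsymbol p_\theta-\frac{\alpha\delta\sigma^2}{16}+20\delta^2\le\alpha\,\boldsymbol w_\theta\cdot\boldsymbol p_\theta-7\delta^2.\tag{14}$$

The gap between Eqs. (13) and (14) is a positive constant. Evaluating the returned cuts thus distinguishes the two cases in polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. As $\delta^2=k^{-4/(d-1)}/(500^2\cdot9^4)$, the theorem holds. □

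### Weighted-sum Algorithms

Fix a solver that returns an optimal solution of the relaxation for each $f^{\boldsymbol w}$. A *weighted-sum algorithm* repeatedly chooses a vector $\boldsymbol w\in\mathbb R_+^d$, possibly adaptively, and receives a random hyperplane cut of the solver's solution. At the end it returns at most $k$ of the cuts received. POLYTOPE, RRMS and HS-RRM have this form when they are run with the Goemans–Williamson algorithm.

**Theorem 3.** *For all $d\ge2$ and $k\ge1$, there is an infinite family of instances, together with a solver, on which every weighted-sum algorithm that draws $2^{o(n)}$ cuts has, with probability $1-o(1)$,*

$$\mathrm{rr}(S)\ge1-\alpha+k^{-2/(d-1)}/8100.$$

The construction builds on the hypercube instances of Karloff (1999). We make the relaxed edge values jump between $0$ and approximately $t^*$ as the weights change.

*Proof.* Take the vectors of Lemma 4, and let $\boldsymbol\lambda_\theta=0.96\cdot\boldsymbol1+\boldsymbol u_\theta/25\in[0.9,1]^d$. Let $\eta=\sigma^2/250$. By the law of large numbers and the continuity of $h$, we can fix $R$ such that

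$$\mathbb E\big[h(\mathrm{Bin}(R,t^*)/R)\big]\le\alpha t^*+\eta/2.\tag{15}$$

Consider the vertex set $\{\pm1\}^{[R]\times[M]}$, and view a vertex $x$ as $M$ blocks $x_1,\dots,x_M$ of $R$ bits. To generate the random edge $\{x,x'\}$ of objective $i$, pick $x$ uniformly and, independently, $U$ uniformly from $[0,1]$. Call block $\theta$ *active* if $U\le\lambda_{\theta,i}$. Obtain $x'$ by flipping each bit of each active block independently with probability $t^*$.

We first solve the relaxation. For a set $J$ of coordinates, let $P_i(J)$ be the probability that an odd number of bits in $J$ are flipped. The flips are independent of $x$. So for any unit vectors $\phi(x)$, the Fourier expansion gives

$$\mathbb E\,\frac{1-\phi(x)\cdot\phi(x')}2=\sum_J\|\hat\phi(J)\|_2^2\,P_i(J),\qquad\sum_J\|\hat\phi(J)\|_2^2=1.$$

If $J$ is a single bit of block $\theta$, then $P_i(J)=t^*\lambda_{\theta,i}>0.75$. All blocks are active when $U\le0.9$, so every other $J$ has

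$$P_i(J)\le0.9\cdot\frac{1+\rho_0^3}2+0.1<0.7.$$

Hence the optimum of the relaxation for $f^{\boldsymbol w}$ is $t^*\max_\theta\boldsymbol w\cdot\boldsymbol\lambda_\theta$. For a maximizing $\theta$, it is attained by $\phi(x)=x_\theta/\sqrt R$. It is also attained by cutting along one bit of block $\theta$, and so it equals $\mathrm{OPT}(\boldsymbol w)$.

Under this $\phi$, an edge has value $0$ if block $\theta$ is inactive. Otherwise its value is distributed as $\mathrm{Bin}(R,t^*)/R$. By Eq. (15), hyperplane rounding has expected objective vector at most $\alpha t^*\boldsymbol\lambda_\theta+\frac\eta2\boldsymbol1$.

Our instance is the disjoint union of $N$ copies of this graph, with all weights divided by $N$, so $n=N2^{RM}$. Given $\boldsymbol w$, the solver picks a maximizing $\theta$ and uses the above $\phi$ on every copy, placing the copies in mutually orthogonal subspaces. A random hyperplane then cuts the copies independently. By Hoeffding's inequality, each cut drawn satisfies

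$$\boldsymbol f(X)\le\alpha t^*\boldsymbol\lambda_\theta+\eta\boldsymbol1\tag{16}$$

for the index $\theta$ used by the solver, except with probability $de^{-N\eta^2/2}=2^{-\Omega(n)}$. With probability $1-o(1)$, Eq. (16) holds for all cuts drawn.

The returned cuts use at most $k$ indices, so some $\theta\in[M]$ is unused. By Lemma 4(a) and $\alpha t^*>0.74$,

$$\max_{X\in S}f^{\boldsymbol w_\theta}(X)\le\alpha t^*\Big(\boldsymbol w_\theta\cdot\boldsymbol\lambda_\theta-\frac{\sigma^2}{50}\Big)+\eta\le\alpha\,\mathrm{OPT}(\boldsymbol w_\theta)-\frac{\sigma^2}{100}.$$

Since $\mathrm{OPT}(\boldsymbol w_\theta)\le1$ and $\sigma^2=k^{-2/(d-1)}/81$, the theorem holds. □

### Discussion

Theorems 1 and 2 can be read as a bound on the number of solutions. For small $\varepsilon$, guaranteeing regret ratio $1-\alpha+\varepsilon$ in polynomial time takes $\Theta(\varepsilon^{-1/4})^{d-1}$ cuts. By Theorem 3, a weighted-sum algorithm that works with every exact solver needs $\Omega(\varepsilon^{-1/2})^{d-1}$ cuts. In particular, step 4(a) of RRMA cannot be restricted to pairs with $\boldsymbol w=\boldsymbol w'$.

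The proof of Theorem 1 uses three properties of Max-Cut: the relaxation is convex and efficiently solvable, a term of relaxed value $t$ is satisfied with probability $h(t)$, and the optimum is at least half of the total weight. All three also hold for weighted systems of two-variable linear equations modulo 2. As that problem contains Max-Cut, Eq. (2) is its optimal regret ratio as well.

Our results concern the asymptotic rate. The constants and the polynomial running time are large and have not been optimized, and we make no claim about the performance of RRMA for small $k$.

## Conclusion

We have determined the optimal polynomial-time regret ratio of multi-objective weighted Max-Cut, up to absolute constants in its excess over $1-\alpha$. The RRMA algorithm achieves $1-\alpha+O(k^{-4/(d-1)})$, which squares the previous best excess, and this is optimal under the Unique Games Conjecture. The improvement comes from combining relaxed solutions across weight vectors, and rounding each weighted sum separately cannot guarantee it.

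A natural next question is the optimal rate for general unconstrained non-monotone submodular objectives, where the single-objective ratio is $1/2$. It would also be useful to attain the rate of RRMA while solving only $O(k)$ semidefinite programs.
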